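\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[cm]{fullpage}

\newcommand{\Keywords}[1]{\par\noindent{\small{\em Keywords\/}: #1}}
\newcommand{\fy}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\tendsd}{\xrightarrow{\ d\ }}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\qv}[1]{\langle #1\rangle}
\newcommand{\Rd}{\mathbb{R}}
\newcommand{\Zd}{\mathbb{Z}}
\newcommand{\Un}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Mean}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\theoremstyle{plain}
\newtheorem{proposition}{\sc Proposition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the limit theorem for ratio estimators of the Hurst index of fractional Brownian motion}
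\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive strong consistency and asymptotic normality of the
Kubilius--Skorniakov estimators of the Hurst index from one inequality for
the quadratic variation of a martingale. We also restore a scale factor
missing from the original definition of the estimators.
\Keywords{fractional Brownian motion, Hurst index, It\^o representation,
complete convergence, central limit theorem}
\end{abstract}

\section{Introduction}

The purpose of this note is to give a short proof of the main result of
Kubilius and Skorniakov \cite{KS-16}. That result concerns estimators built
from ratios of consecutive second order increments of the fractional Brownian
motion (fBm), among them the increment ratio statistic of \cite{BS-11}. The
idea is to regard the Gaussian observations as endpoints of correlated
Brownian motions. The centered statistic then becomes the endpoint of a
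continuous martingale, and an elementary bound on its quadratic variation gives
a variance inequality. Applying this inequality to the quadratic variation
itself, we obtain both normality and consistency.

In \cite{KS-16} normality is quoted from the vector version \cite{Arcones-94}
of the Breuer--Major theorem \cite{BM-83}. The standard proofs of that theorem
expand the function in Hermite polynomials and then use either the diagram
formula or the fourth moment theorem (see \cite[Chapter 7]{NP-12}). The recent
martingale decomposition of \cite{MPZ-26}, which runs along the index of the
sequence, serves to prove tightness and takes the Breuer--Major theorem as an
input. The proof below uses none of these tools, and no ergodic theorem. It
rests on three textbook facts of stochastic calculus.

Two points in \cite{KS-16} need repair. First, the Cauchy law of the ratios has
scale $\sqrt{1-\rho^2(H)}$, in the notation below, and not $1$. Without this
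factor the statement is false (see Example 1). Second, the ratios form a
triangular array, and self-similarity identifies it with a stationary sequence
only one row at a time. The ergodic theorem invoked in \cite{KS-16} therefore
gives only convergence in probability. We prove almost sure convergence under
the original moment assumption.

Several ingredients are borrowed. It\^o calculus for correlated Brownian
motions is the device by which Neveu \cite{Neveu-76} proved
hypercontractivity, and our variance inequality is a form of that of Gebelein
\cite{Gebelein-41}. Nualart and Peccati \cite{NP-05} used the time change to
obtain normal limits in a fixed Wiener chaos. The last part of the consistency
proof is a standard truncation argument for the Hsu--Robbins theorem
\cite{HR-47}. For moment bounds related to \eqref{e:fourth} see \cite{BS-13}
and \cite[Section 1.1]{MZ-26}, where a Rosenthal-type inequality of Ben Hariz
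and Bouzebda is discussed. Our contribution is the way these ingredients are
combined, for which we know no earlier source.

Section \ref{s:results} contains the statement and section \ref{s:examples}
revisits the two examples of \cite{KS-16}. Section \ref{s:proofs} lists the
auxiliary facts and then gives the proof.

\section{Main result}\label{s:results}

\subsection{Statement}
Let $(B_t)_{t\ge0}$ be an fBm with Hurst index $H\in(0;1)$. By self-similarity
the length of the observation interval does not affect the law of the ratios,
so we take it to be $1$. For a measurable $h:\Rd\to\Rd$
put\footnote{We sum up to $n$, as in \cite{KS-16}. The last two summands involve
times beyond $1$ and may be omitted. Indeed, they have a fixed square
integrable law, so they are $o(\sqrt n)$ in probability and, by the Chebyshev
inequality and the Borel--Cantelli lemma, $o(n)$ a.s.}
\[
 d_{n,i}=B_{\frac{i+1}{n}}-2B_{\frac in}+B_{\frac{i-1}{n}},\qquad
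 r_{n,i}=\frac{d_{n,i+1}}{d_{n,i}},\qquad
 \bar h_n=\frac1n\sum_{i=1}^n h(r_{n,i}).
\]
Write $R_i=r_{1,i}$, $i\ge1$, for the ratios on the integer grid. Let $K$ be a
standard Cauchy r.v. and
\[
 \rho(x)=\frac{-7-9^x+4^{x+1}}{2(4-4^x)},\qquad
 m(x)=\Mean h\Big(\rho(x)+\sqrt{1-\rho^2(x)}\,K\Big),\qquad x\in(0;1).
\]

\begin{proposition}\label{p:main}
Suppose that
\begin{itemize}
 \item[(i)] $\Mean h^2(K+\rho(H))<\infty$;
 \item[(ii)] on an open interval containing $H$, the derivative $m'$ exists,
 does not vanish and has constant sign.
\end{itemize}
Let $\fy$ be the inverse of $m$ on that interval, extended measurably to $\Rd$,
and let $\widehat H_{n,h}=\fy(\bar h_n)$. Then
\[
 \widehat H_{n,h}\to H\ \text{a.s.}\qquad\text{and}\qquad
 \sqrt n\big(\widehat H_{n,h}-H\big)\tendsd N(0;\sigma_h^2),
\]
where $\sigma_h^2=\sigma^2/m'(H)^2$ and $\sigma^2$ is given by the absolutely
convergent series
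\[
 \sigma^2=\Var h(R_1)+2\sum_{k=1}^\infty\cov\big(h(R_1),h(R_{1+k})\big).
\]
\end{proposition}

The ratio of any two Cauchy densities is bounded. Hence $(i)$ makes $h$ square
integrable under every Cauchy law, and $m$ is well defined.

\subsection{Relation to the original statement}
We shall show that $(i)$ alone implies
\begin{equation}\label{e:limits}
 \bar h_n\to m(H)\ \text{a.s.}\qquad\text{and}\qquad
 \sqrt n\big(\bar h_n-m(H)\big)\tendsd N(0;\sigma^2).
\end{equation}
Proposition 2.1 of \cite{KS-16} is printed with $m_0(x)=\Mean h(K+\rho(x))$ in
place of $m$. If $m_0(H)=m(H)$, the printed version follows from
\eqref{e:limits} by continuity and the Delta method. Otherwise it fails, since
$m_0^{-1}(\bar h_n)\to H$ would force $\bar h_n\to m_0(H)$. Thus our proof also
covers every case in which the printed version is true.

\section{Concrete examples}\label{s:examples}
Both functions below are bounded, so only $(ii)$ needs checking. With $u=1-x$
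we have
\[
 \rho(x)+2=\frac98\cdot\frac{1-9^{-u}}{1-4^{-u}},\qquad
 \frac{\rho'(x)}{\rho(x)+2}=\frac{\ln4}{4^u-1}-\frac{\ln9}{9^u-1}>0,
\]
because $a\mapsto a/(\e^{au}-1)$ is strictly decreasing. It is therefore enough
to differentiate $m$ with respect to $\rho$. Write $s=\sqrt{1-\rho^2}$.

\medskip\emph{Example 1.} For $h(x)=\sin x$, the characteristic function of $K$
gives
\[
 m=\e^{-s}\sin\rho,\qquad
 \frac{\dd m}{\dd\rho}=\e^{-s}\Big(\cos\rho+\frac{\rho\sin\rho}{s}\Big)>0.
\]
On the other hand, $m_0=\e^{-1}\sin\rho$. For $H=1/2$ we have $\rho=-1/2$, and
by \eqref{e:limits} the estimator $\rho^{-1}(\arcsin(\e\bar h_n))$ of
\cite{KS-16} converges to $\rho^{-1}(-0.58\ldots)\ne1/2$. So the scale factor
cannot be dropped.

\medskip\emph{Example 2.} For $h(x)=\abs{1+x}/(1+\abs x)$, the average
$\bar h_n$ is the statistic of \cite{BS-11}. The mean computed there is
\[
 m=\frac1\pi\Big(\arccos(-\rho)+\sqrt{\frac{1+\rho}{1-\rho}}\,
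 \ln\frac{2}{1+\rho}\Big),\qquad\text{whence}\qquad
 \frac{\dd m}{\dd\rho}=\frac{1}{\pi s(1-\rho)}\ln\frac2{1+\rho}>0.
\]

\section{Auxiliary facts and the proof}\label{s:proofs}
\subsection{Auxiliary facts}

\subsubsection{Properties of the fBm}
The fBm is centered and Gaussian, with
$\Mean B_sB_t=\frac12(s^{2H}+t^{2H}-\abs{t-s}^{2H})$. This has two direct
consequences.
\begin{itemize}
 \item For each fixed $n$, $(r_{n,i})_{i\ge1}\eqd(R_i)_{i\ge1}$.
 \item The r.vs. $X_i=d_{1,i}/\sqrt{4-4^H}$ are standard normal and form a
 stationary Gaussian sequence with
 \begin{equation}\label{e:correl}
  \Mean X_iX_{i+k}=-\frac{\abs{k+2}^{2H}-4\abs{k+1}^{2H}+6\abs k^{2H}
  -4\abs{k-1}^{2H}+\abs{k-2}^{2H}}{2(4-4^H)}=O(k^{2H-4})
 \end{equation}
 as $k\to\infty$, the numerator being a fourth difference of $\abs k^{2H}$. In
 particular $\Mean X_iX_{i+1}=\rho(H)$. Moreover $\abs{\rho(H)}<1$, since
 otherwise every $X_i$ would equal $\pm X_1$, contrary to \eqref{e:correl}.
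\end{itemize}

\subsubsection{Three facts of stochastic calculus}
Let $W$ be a standard Brownian motion in $\Rd^d$ and let $M$ be a continuous
square integrable martingale with $M(0)=0$, both indexed by $[0;1]$. Brackets
$\qv{\cdot}$ and $\qv{\cdot,\cdot}$ denote quadratic variation and covariation
at time $1$.
\begin{itemize}
 \item[(A)] \emph{It\^o representation} \cite[Section V.3]{RY-99}. If $F$ is a
 measurable functional with $\Mean F^2(W)<\infty$, then there is a predictable
 $\Rd^d$ valued functional $v$ such that
 $\Mean\int_0^1\abs{v(t,W)}^2\dd t<\infty$ and
 $F(W)=\Mean F(W)+\int_0^1v(t,W)^T\dd W(t)$.
 \item[(B)] \emph{Time change} \cite[Theorem V.1.7]{RY-99}. On an extension of
 the probability space, $M(1)=\beta(\qv M)$ for some standard real Brownian
 motion $\beta$.
 \item[(C)] \emph{Burkholder--Davis--Gundy inequalities}
 \cite[Theorem IV.4.1]{RY-99}, combined with Doob's inequality. For an absolute
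 constant $c$, $\Mean M(1)^4\le c\Mean\qv M^2$ and
 $\Mean\qv M^2\le c\Mean M(1)^4$.
\end{itemize}

\subsection{Proof}
Write $\rho=\rho(H)$ and put
\[
 Z_i=\bigg(X_i,\ \frac{X_{i+1}-\rho X_i}{\sqrt{1-\rho^2}}\bigg)^T,\qquad
 f(x,y)=h\Big(\rho+\sqrt{1-\rho^2}\,\frac yx\Big)\ \ (x\ne0),\qquad f(0,y)=0.
\]
Then $h(R_i)=f(Z_i)$ a.s. The vector $Z_i$ is standard normal, so the ratio of
its coordinates is standard Cauchy. Hence $\Mean f(Z_i)=m(H)$ and, by $(i)$,
$\Mean f^2(Z_i)<\infty$. By \eqref{e:correl}, the matrices
$A_{j-i}=\Mean Z_iZ_j^T$ satisfy
\begin{equation}\label{e:summable}
 A_0=I,\qquad p:=\sum_{k\in\Zd}\norm{A_k}<\infty,
\end{equation}
where $\norm\cdot$ is the operator norm.

\medskip\emph{Step 1: the basic inequality.} This step applies to any centered
stationary Gaussian sequence $(Z_i)$, of any finite dimension, that satisfies
\eqref{e:summable}. Take jointly Gaussian centered continuous processes $W_i$,
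$i\ge1$, with
\[
 \Mean W_i(s)W_j(t)^T=\min(s,t)A_{j-i},\qquad s,t\in[0;1].
\]
They exist because this is the covariance of the processes $b(t)Z_i$, where $b$
is an independent real Brownian motion. The sequence $(W_i)$ is stationary,
each $W_i$ is a standard Brownian motion, and $(W_i(1))\eqd(Z_i)$. All
increments after time $s$ are uncorrelated with, hence independent of, the
whole family up to time $s$. Therefore $W_i(t)$ and
$W_i(t)W_j(t)^T-tA_{j-i}$ are martingales in the joint filtration.

Given a square integrable functional $F$, take $v$ from (A) and set
\[
 M_i(t)=\int_0^tv(s,W_i)^T\dd W_i(s),\qquad S_n=\sum_{i=1}^nM_i,\qquad
 Q_{ij}=\qv{M_i,M_j}=\int_0^1v(t,W_i)^TA_{j-i}\,v(t,W_j)\,\dd t.
\]
Then $M_i(1)=F(W_i)-\Mean F(W_i)$ and $\Mean Q_{ij}=\cov(F(W_i),F(W_j))$. Since
$\abs{x^TAy}\le\frac12\norm A(\abs x^2+\abs y^2)$,
\begin{equation}\label{e:basic}
 \abs{Q_{ij}}\le\tfrac12\norm{A_{j-i}}(Q_{ii}+Q_{jj}),\qquad\text{and so}\qquad
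 \qv{S_n}=\sum_{i,j=1}^nQ_{ij}\le p\sum_{i=1}^nQ_{ii}.
\end{equation}
Taking expectations gives
\begin{equation}\label{e:variance}
 \Var\sum_{i=1}^nF(W_i)\le pn\Var F(W_1).
\end{equation}

It follows that, for each fixed $k\ge0$ and each integrable functional $G$,
\begin{equation}\label{e:lln}
 \frac1n\sum_{i=1}^nG(W_i,W_{i+k})\to\Mean G(W_1,W_{1+k})\quad\text{in }L^1.
\end{equation}
Indeed, on the subspace supporting the Gaussian vector $(Z_1,Z_{1+k})$ choose
linear coordinates in which this vector is standard normal. In these
coordinates the sequence $(Z_i,Z_{i+k})_{i\ge1}$ satisfies \eqref{e:summable}
with another $p$, and its Brownian motions are $(W_i,W_{i+k})$. So
\eqref{e:variance} proves \eqref{e:lln} for bounded $G$. The general case
follows by stationarity, since bounded functionals are dense in $L^1$.

\medskip\emph{Step 2: normality.} Put $Y_i=f(W_i(1))$. Then
$(Y_i)\eqd(h(R_i))$, and $\bar h_n\eqd n^{-1}\sum_{i=1}^nY_i$ for each $n$.
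Apply Step 1 with $F(W_i)=Y_i$ and write
\[
 \tau_n:=\frac{\qv{S_n}}n=T_{n,0}+2\sum_{k=1}^\infty T_{n,k},\qquad
 T_{n,k}=\frac1n\sum_{1\le i\le n-k}Q_{i,i+k}.
\]
For fixed $k$, $Q_{i,i+k}$ is an integrable functional of $(W_i,W_{i+k})$, the
same for all $i$. By \eqref{e:lln}, $T_{n,k}\to\cov(Y_1,Y_{1+k})$ in $L^1$. By
\eqref{e:basic}, both $\Mean\abs{T_{n,k}}$ and $\abs{\cov(Y_1,Y_{1+k})}$ are at
most $\norm{A_k}\Var Y_1$, which is summable in $k$. Hence the series defining
$\sigma^2$ converges absolutely and $\tau_n\to\sigma^2$ in $L^1$.

By (B), $S_n(1)/\sqrt n=\beta_n(\tau_n)$ for some Brownian motion $\beta_n$.
For $\eps,\delta>0$,
\[
 \Prob\big(\abs{\beta_n(\tau_n)-\beta_n(\sigma^2)}>\eps\big)\le
 \Prob\big(\abs{\tau_n-\sigma^2}>\delta\big)+
 \Prob\Big(\sup_{t\ge0,\ \abs{t-\sigma^2}\le\delta}
 \abs{\beta_n(t)-\beta_n(\sigma^2)}>\eps\Big).
\]
The first term on the right tends to $0$ as $n\to\infty$. The second does not
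depend on $n$ and tends to $0$ with $\delta$. As
$\beta_n(\sigma^2)\sim N(0;\sigma^2)$, the second limit in \eqref{e:limits}
follows.

\medskip\emph{Step 3: strong consistency.} Let $F$ be bounded. By (C),
$\Mean Q_{11}^2\le c\Mean M_1(1)^4\le16c\Mean F^4(W_1)$. Thus $Q_{ii}$ is a
square integrable functional of $W_i$, and \eqref{e:variance} applies to it.
Together with (C) and \eqref{e:basic} this yields
\begin{equation}\label{e:fourth}
 \begin{split}
 \Mean S_n(1)^4\le cp^2\Mean\Big(\sum_{i=1}^nQ_{ii}\Big)^2
 &\le cp^2\big(n^2(\Mean Q_{11})^2+pn\Mean Q_{11}^2\big)\\
 &\le C\big(n^2(\Mean F^2(W_1))^2+n\Mean F^4(W_1)\big),
 \end{split}
\end{equation}
where $C$ depends only on $p$. Take $F(W_i)=Y_i\Un_{\{\abs{Y_i}\le n\}}$. Given
$\eps>0$, its mean is within $\eps$ of $m(H)$ for all large $n$. For such $n$,
the Markov inequality gives
\[
 \Prob\big(\abs{\bar h_n-m(H)}>2\eps\big)\le n\Prob(\abs{Y_1}>n)+
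 \frac C{\eps^4}\bigg(\frac{(\Mean Y_1^2)^2}{n^2}+
 \frac{\Mean Y_1^4\Un_{\{\abs{Y_1}\le n\}}}{n^3}\bigg).
\]
The right-hand side is summable in $n$, because $\Mean Y_1^2<\infty$ and, for
$y>0$,
\[
 \sum_{1\le n<y}n\le y^2,\qquad y^4\sum_{n\ge y}n^{-3}\le2y^2.
\]
The Borel--Cantelli lemma, which needs no information on the joint law of
different rows, gives the first limit in \eqref{e:limits}.

\medskip Finally, by $(ii)$, $\fy(m(H))=H$ and $\fy$ is differentiable at $m(H)$
with derivative $1/m'(H)$. Continuity and the Delta method turn
\eqref{e:limits} into proposition \ref{p:main}. \qed

\end{document}
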